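\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ball}{\mathbb B}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\regret}{\mathcal R_T}
\newcommand{\minimax}{\mathcal R^*}
\newcommand{\Hel}{\mathsf H}
\newcommand{\Was}{\mathsf W}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

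\begin{document}
\title{The price of measurement noise in online control of constrained linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online control of a known linear system with convex constraints, arbitrary bounded disturbances, and sequentially revealed smooth and strongly convex costs. The costs are charged on the true state, which is measured with noise. We assume that the noise is i.i.d.\ with a known law of bounded support, and that a stabilizing linear controller satisfies the constraints strictly. The benchmark is a linearly parametrized class of safe controllers that are affine in the latest measurement. We construct an algorithm that never violates the constraints, and we bound its expected dynamic regret by a deconvolution modulus of the noise law. For every law, the bound is optimal up to logarithmic factors on fully actuated plants with zero state matrix. If the noise is a sum of $k$ independent uniform errors, it is optimal up to such factors on every stable plant with a nonzero input matrix, and the minimax regret over $T$ steps at path length $P\le T$ has order $T^{1-1/k}+T^{(2k-1)/(2k+1)}P^{2/(2k+1)}$. Static regret is sublinear for every known law, but on stable plants it exceeds every power $T^{1-\epsilon}$ if the law has a smooth density, and it can be linear if the law is unknown. The lower bounds require that the zero input is strictly safe, that the benchmark contains small constant inputs, and that nonquadratic costs are allowed. The results are information-theoretic, and no claim of computational efficiency is made.
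\end{abstract}

\section{Introduction}\label{sec:intro}

Online convex optimization (OCO) provides controllers for systems whose operating cost changes over time and is disclosed only after each input has been applied \cite{Agarwal2019}. Such controllers are judged by their regret $\regret$, the cost accumulated over $T$ steps in excess of a benchmark. Most applications have two further features: states and inputs must respect hard constraints, and the state is known only through noisy sensors. Nonhoff, Dall'Anese, and M\"uller \cite{NDM} treat both features together, see also \cite{Nonhoff2024}. Their algorithm satisfies the constraints for all bounded disturbances $w_t$ and measurement errors $v_t$. With the optimal steady states $\zeta_t$ as a benchmark, it achieves
\begin{equation}\label{eq:source}
\regret\le c_0+c_\zeta\sum_t\norm{\zeta_t-\zeta_{t-1}}+c_w\sum_t\norm{w_t}+c_v\sum_t\norm{v_t}.
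\end{equation}
When disturbances and noise persist, this bound is linear in $T$.

The disturbance term can be removed by exposing the benchmark to the same disturbances. With exact state measurements, regret $\tilde O(\sqrt T)$ against safe linear controllers is attainable without constraint violation \cite{Li2021,Jiang2025}. One might expect the noise term to be equally harmless, since unconstrained control under partial observation admits polylogarithmic regret for strongly convex costs \cite{SSH2020,Simchowitz2020}. In those results, however, the cost is a function of the \emph{measured} output. In \cite{NDM} it is a function of the \emph{true} state, so the controller cannot even evaluate the cost it has incurred. The syntheses in \cite{Martin2022,Zhou2023} combine constraints, noise, and true-state costs, but concern known quadratic costs. To our knowledge, the best possible regret under noisy state measurements and unknown convex costs has not been determined.

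This paper determines it for i.i.d.\ sensor noise with a known law $\nu$ of bounded support, arbitrary bounded disturbances, and smooth, strongly convex costs. We assume a strictly safe stabilizing linear controller. The benchmark is a sequence, of path length at most $P$, from a linearly parametrized class of safe controllers that are affine in the latest measurement. The answer is expressed by a modulus $\omega_N$, the largest Wasserstein distance between two disturbance distributions that $N$ noisy samples cannot reliably distinguish.
\begin{itemize}
\item For every $\nu$, there is an algorithm that always satisfies the constraints, does not know $P$, and has expected regret
\begin{equation}\label{eq:rate_intro}
\tilde O\Big(\min_{1\le N\le T}\big(T\omega_N^2+PN\omega_N\big)\Big).
\end{equation}
Its static regret ($P=0$) is sublinear for every $\nu$.
\item For every $\nu$, the rate \eqref{eq:rate_intro} is optimal up to logarithmic factors on fully actuated plants with zero state matrix. If the noise is a sum of $k$ independent uniform errors, the same holds on every stable plant with a nonzero input matrix. The static rate is then $T^{1-1/k}$, however small the noise amplitude.
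\item On these stable plants, static regret exceeds $T^{1-\epsilon}$ for every $\epsilon>0$ if $\nu$ has a smooth density. It can be linear if $\nu$ is only known to be one of two symmetric laws.
\end{itemize}
The lower bounds assume that the zero input is strictly safe, that the benchmark contains small constant inputs, and that the cost class allows nonquadratic costs (Assumption~\ref{ass:lower}). By the last item, some information about the noise beyond its support is necessary for sublinear regret. Our noise model is narrower than that of \cite{NDM} and our benchmark is different, so \eqref{eq:rate_intro} complements \eqref{eq:source} and does not imply it.

Several ideas come from earlier work. That smoother noise makes deconvolution harder is classical \cite{Fan1991}. Learning from contaminated data has been studied for i.i.d.\ samples \cite{Loustau2012}, and online with repeated noisy copies of each datum \cite{CSS2011}. Hellinger moduli and the dual construction of estimators are due to \cite{DL1991,JN2009,PW2019}, and Lemma~\ref{lem:modulus} is an instance of that theory. The noise-free dynamic rate $T^{1/3}P^{2/3}$ is due to \cite{BW2021,BW2022}. Our update uses projected exponential weights \cite{HW2001} with smoothed comparators as in \cite{ZZS2025}. Following averaged counterfactual trajectories, and paying for their movement with the gain from strong convexity, appears for unconstrained systems with exact measurements in \cite{Xu2026}, which builds on \cite{HZC2022}. Restraining an update until it is safe is the idea behind the scaling step of \cite{NDM} and the governor of \cite{Nonhoff2024}.

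The main difficulty in combining these tools is that deconvolved gradients are biased and have a variance that may grow almost linearly in $T$, while the constraints must hold on every realization. We resolve it with a safety margin that adapts to the learner, and we show that the total cost of this margin is covered by negative terms in the learner's own regret inequality.

Section~\ref{sec:setting} states the problem, and Section~\ref{sec:algo} the algorithm. Upper and lower bounds follow in Section~\ref{sec:results}. Section~\ref{sec:case} evaluates them for specific sensors, and Section~\ref{sec:conclusion} lists open questions.

\textit{Notation:} We write $\N_{[a,b]}$ for the integers in $[a,b]$, $\ball_n$ for the closed unit ball of $\R^n$, and $\oplus$ for Minkowski addition. Norms of vectors and tuples are Euclidean, with the Frobenius norm on matrix-valued components, and norms of linear maps are induced. A compact convex set $\cS$ has diameter $d_\cS$, radius $r_\cS=\max_{x\in\cS}\norm x$, and Euclidean projection $\Pi_\cS$. Its probability measures form the set $\cP(\cS)$. We use the distances
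\[
\Was(\mu,\mu')=\sup_{\varphi\ 1\text{-Lipschitz}}\int\varphi\dd(\mu-\mu'),\qquad
\Hel^2(\mu,\mu')=\int\big(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\mu'}\big)^2 .
\]
Recall that $\Hel$ is a metric, that $\Hel^2$ is jointly convex and does not increase under convolution $*$, and that $\norm{\mu-\mu'}_1\le2\Hel$ and $\Hel^2\le\KL$, the relative entropy. The characteristic function of $\nu$ is $\hat\nu$. The symbol $\tilde O$ hides powers of $\log T$.

\section{Setting}\label{sec:setting}

For a known horizon $T\ge3$, consider
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad \tilde x_t=x_t+v_t,\qquad z_t:=(x_t,u_t)\in\cZ,
\end{equation}
with $x_t\in\R^n$ and $u_t\in\R^m$. The system starts at rest, $x_0=v_0=0$ and $u_0=0$. At each time $t\in\N_{[1,T]}$, the algorithm observes $\tilde x_t$, applies $u_t$, and is then told the function $L_t$. It incurs the cost $L_t(z_t)$ but does not observe this value.

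\begin{ass}\label{ass:noise}
The sets $\cW,\cV\subset\R^n$ are compact and convex, with $0\in\operatorname{int}\cW$ and $0\in\cV$. The disturbances form an arbitrary deterministic sequence in $\cW$. The errors $v_1,v_2,\dots$ are i.i.d.\ with a known law $\nu\in\cP(\cV)$.
\end{ass}

\begin{ass}\label{ass:system}
The set $\cZ$ is compact and convex. There are $K$ and $\epsilon_0>0$ such that $A_K:=A+BK$ is Schur stable and the feedback $u_t=K\tilde x_t$ gives $\{z_t\}\oplus\epsilon_0\ball_{n+m}\subseteq\cZ$ for all $t\ge1$ and all sequences in $\cW$ and $\cV$.
\end{ass}

\begin{ass}\label{ass:cost}
The costs form an arbitrary deterministic sequence of functions that are $G$-Lipschitz and $\alpha$-strongly convex on $\cZ$, with $\alpha>0$, and have $l$-Lipschitz gradients there.
\end{ass}

All data in these assumptions are known, except for the sequences themselves. We call a controller \emph{safe} if $z_t\in\cZ$ for all $t\in\N_{[1,T]}$, all admissible costs, and all sequences in $\cW$ and $\cV$. Safety is thus a worst-case property and does not involve $\nu$.

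As in \cite{NDM}, we work with the residual
\begin{equation}\label{eq:residual}
\bar w_t:=\tilde x_t-A\tilde x_{t-1}-Bu_{t-1}=\xi_t+v_t,\qquad \xi_t:=w_{t-1}-Av_{t-1}\in\cD:=\cW\oplus(-A\cV).
\end{equation}
It is observed and does not depend on the inputs, whereas $\xi_t$ is hidden. We write $\E_t$ for expectation conditional on $v_1,\dots,v_{t-1}$. A quantity is \emph{predictable} if it is almost surely determined by these variables. In particular, $\xi_t$ is predictable.

\begin{defn}\label{def:class}
An \emph{admissible class} of size $(p,R)$, $R\ge1$, consists of a compact convex set $\Theta\subseteq R\ball_p$ with $0\in\Theta$ and of safe controllers
\[
u_t=K\tilde x_t+c_t(\theta),\qquad c_t(\theta)=a_t(\theta)+M_t(\theta)\bar w_t,\qquad\theta\in\Theta.
\]
Here $a_t:\R^p\to\R^m$ and $M_t:\R^p\to\R^{m\times n}$ are linear maps of norm at most $R$ that are known measurable functions of $(\bar w_s,L_s)_{s<t}$.
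\end{defn}

The main example is the set of \emph{all} safe controllers of the form
\begin{equation}\label{eq:dac}
c_t(\theta)=\eta+\sum_{i=0}^{n_c-1}M^{[i]}\bar w_{t-i},\qquad\theta=(\eta,M^{[0]},\dots,M^{[n_c-1]}),
\end{equation}
with $\theta$ in a fixed ball and $\bar w_s=0$ for $s\le0$. No constraint tightening is imposed on this class.

Let $z_t(\theta)$ be the state-input pair obtained by using $\theta$ from the start, under the realized disturbances and noise. By linearity,
\begin{equation}\label{eq:counterfactual}
z_t(\theta)=z_t(0)+\big(e_t(\theta),\,Ke_t(\theta)+c_t(\theta)\big),\qquad e_{t+1}(\theta)=A_Ke_t(\theta)+Bc_t(\theta),\quad e_1(\theta)=0.
\end{equation}
For a deterministic sequence $\theta^*_1,\dots,\theta^*_T\in\Theta$, which may depend on all costs and disturbances, the expected dynamic regret is
\begin{equation}\label{eq:regret}
\regret:=\E\sum_{t=1}^T\big(L_t(z_t)-L_t(z_t(\theta_t^*))\big).
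\end{equation}
The path length of the sequence is $\sum_{t=2}^T\norm{\theta_t^*-\theta_{t-1}^*}$. The minimax regret $\minimax(T,P)$ is the infimum over safe, possibly randomized algorithms of the supremum of $\regret$ over costs, disturbances, and sequences of path length at most $P$.

\begin{defn}\label{def:modulus}
For a compact convex $\cS\subset\R^n$ with $d_\cS>0$ and an integer $N\ge1$, let
\begin{align*}
\omega_N(\cS)&:=\sup\big\{\Was(\mu,\mu'):\ \mu,\mu'\in\cP(\cS),\ \Hel^2(\mu*\nu,\mu'*\nu)\le1/N\big\},\\
\Phi_\cS(T,P)&:=\min_{N\in\N_{[1,T]}}\big(T\omega_N(\cS)^2+PN\omega_N(\cS)\big).
\end{align*}
We abbreviate $\omega_N:=\omega_N(\cD)$.
\end{defn}

Below, $c$ and $C$ are positive constants that depend only on the fixed data in the assumptions, and not on $T,P,N,p,R$. The symbol $\tilde C$ stands for such a constant times an absolute power of $pR$. All three may change from line to line.

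\section{Algorithm}\label{sec:algo}

The algorithm has three components: a gradient estimator, a learner that proposes parameters, and a governor that decides when a proposal may be used. The estimator rests on the following lemma, which is proved in Appendix~\ref{app:modulus}.

\begin{lem}\label{lem:modulus}
\begin{itemize}
\item[(i)] For $\cS$ as in Definition~\ref{def:modulus}, we have $d_\cS/\sqrt{2N}\le\omega_N(\cS)\le d_\cS$. Moreover, $\omega_N(\cS)$ is nonincreasing with limit $0$, and $N\omega_N(\cS)$ is nondecreasing.
\item[(ii)] For every $1$-Lipschitz $\varphi:\cD\to\R$, there is a continuous $\psi:\cD\oplus\cV\to\R$ such that, for all $\xi\in\cD$ and $v\sim\nu$,
\[
|\E\psi(\xi+v)-\varphi(\xi)|\le\omega_N,\qquad\operatorname{Var}\psi(\xi+v)\le2N\omega_N^2 .
\]
\end{itemize}
\end{lem}

\textit{Estimator.} Let $\Sigma$ be the covariance of $\nu$, and $\Pi_\nu$ the orthogonal projector onto its range. Then $(I-\Pi_\nu)\bar w_t$ is predictable. Define the linear maps
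\begin{align*}
\Psi_t\theta&:=\big(e_t(\theta),\ Ke_t(\theta)+a_t(\theta)+M_t(\theta)(I-\Pi_\nu)\bar w_t,\ M_t(\theta)\Pi_\nu\big),\\
\Gamma(y)(e,u,M)&:=(e,\,u+My).
\end{align*}
The map $\Psi_t$ is predictable and known at time $t$, it satisfies $\norm{\Psi_t}\le CR$, and
\begin{equation}\label{eq:features}
z_t(\theta)=z_t(0)+\Gamma(\bar w_t)\Psi_t\theta .
\end{equation}
We have $\E_t\norm{\Gamma(\bar w_t)(e,u,M)}^2=\norm e^2+\norm{u+M\E_t\bar w_t}^2+\operatorname{tr}(M\Sigma M^\top)$. If $M=M\Pi_\nu$, the last term is at least $c\norm M^2$. Since $\E_t\bar w_t$ is bounded, there is a constant $\bar\alpha>0$ such that, for all predictable $\theta$,
\begin{equation}\label{eq:coercive}
\tfrac\alpha2\,\E_t\norm{\Gamma(\bar w_t)\Psi_t\theta}^2\ge4\bar\alpha\norm{\Psi_t\theta}^2 .
\end{equation}
With $o_t:=\sum_{i=1}^{t-1}A_K^i\bar w_{t-i}$, we have $z_t(0)=(o_t+\xi_t,K(o_t+\bar w_t))$. Given a proposal $\hat\theta_t\in\Theta$, set, for $\xi\in\cD$,
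\begin{align}
\hat z_t(\xi,v)&:=\big(o_t+\xi,\ K(o_t+\xi+v)\big)+\Gamma(\xi+v)\Psi_t\hat\theta_t,\nonumber\\
\varphi_t(\xi)&:=\int\Gamma(\xi+v)^\top\nabla L_t\big(\Pi_\cZ(\hat z_t(\xi,v))\big)\,\nu(\mathrm dv).\label{eq:phi}
\end{align}
Note that $\hat z_t(\xi_t,v_t)=z_t(\hat\theta_t)$. The input of the safe controller $\hat\theta_t$ depends on $v_t$ through $(K+M_t(\hat\theta_t))v_t$ and stays in a fixed bounded set for all $v_t\in\cV$. This forces $\lVert M_t(\hat\theta_t)\Pi_\nu\rVert\le C$. Hence there is a constant $C_\varphi\le C$ such that $\varphi_t$ is bounded by $C_\varphi$ and is $C_\varphi$-Lipschitz.

Fix a finite $\omega_N$-net, in the supremum norm, of the $1$-Lipschitz functions $\cD\to[-1,1]$. For each element of the net, fix a function $\psi$ as in Lemma~\ref{lem:modulus}(ii). Let $\psi_{t,i}$ be the function attached to the first net element within $\omega_N$ of the $i$-th coordinate of $\varphi_t/C_\varphi$, and let $\psi_t:=(\psi_{t,i})_i$. The net serves only to make this choice measurable.

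\textit{Learner.} Equip $(R+1)\ball_p$ with normalized Lebesgue measure, and write $\ip fq$ for the integral of $fq$. Let $r:=\omega_N/(Rd_\cD)$, so that $1/(R\sqrt{2T})\le r\le1$ for $N\le T$. Let $\cQ$ be the set of probability densities $q$ on this ball whose mean lies in $\Theta$ and which satisfy
\[
1/T\le q\le\big((R+1)/r\big)^p .
\]
The step size is $\gamma:=(\tilde C_\gamma N\omega_N^2\log^2T)^{-1}$, where $\tilde C_\gamma$ is a sufficiently large constant of type $\tilde C$, specified in Appendix~\ref{app:upper}. We write $\operatorname{sat}$ for the projection onto $[-1,1]$.

\textit{Governor.} Choose a norm $\norm\cdot_*$ and $\lambda\in(0,1)$ with $\norm{A_Ke}_*\le\lambda\norm e_*$. Scale the norm so that $\norm{(e,Ke)}\le\epsilon_0\norm e_*$. Let $\bar e:=\max\{\norm e_*:\norm e\le d_\cZ\}$ and
\[
\kappa:=\frac{1-\lambda}{\bar e+2},\qquad J:=\Big\lceil\frac{\log T}{\log(1+\kappa)}\Big\rceil,\qquad\delta_{\min}:=(1+\kappa)^{-J}\le\frac1T .
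\]

\begin{algorithm}[h]
\caption{Safe online control by deconvolution}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} $N\in\N_{[1,T]}$, $q_1\equiv1$, $\vartheta_0=0$, $\delta_0=1$.
\STATE \textbf{At each time $t\in\N_{[1,T]}$:}
\STATE [S1] Proposal: let $\hat\theta_t$ be the mean of $q_t$.
\STATE [S2] Governor: with $\Delta_t:=(1-\delta_{t-1})\lVert e_t(\hat\theta_t-\vartheta_{t-1})\rVert_*$, set
\[
(\vartheta_t,\delta_t)=\begin{cases}\big(\hat\theta_t,\ \max\{\delta_{t-1}/(1+\kappa),\delta_{\min}\}\big)&\text{if }\Delta_t\le\kappa\delta_{t-1}\text{ (accept)},\\ \big(\vartheta_{t-1},\ (1+\kappa)\delta_{t-1}\big)&\text{otherwise (reject)}.\end{cases}
\]
\STATE [S3] Control input: apply $u_t=K\tilde x_t+(1-\delta_t)c_t(\vartheta_t)$ and receive $L_t$.
\STATE [S4] Deconvolution: set $\hat g_t:=C_\varphi\psi_t(\bar w_t)$.
\STATE [S5] Update: with $X_t(\theta):=\Psi_t(\theta-\hat\theta_t)$, set
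\[
\ell_t(\theta):=\operatorname{sat}\big(\gamma\hat g_t^\top X_t(\theta)\big)+\gamma\bar\alpha\norm{X_t(\theta)}^2,\qquad q_{t+1}:=\arg\min_{q\in\cQ}\ \ip{\ell_t}q+\KL(q\|q_t).
\]
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Interpretation of Algorithm~\ref{alg}.}
The number $\delta_t$ is the weight placed on the strictly safe controller of Assumption~\ref{ass:system}. Step [S2] accepts a proposal when this margin can absorb the resulting state mismatch. Otherwise it enlarges the margin geometrically, so the parameter in use is never more than $J$ steps old. Step [S4] estimates $\varphi_t(\xi_t)$, the conditional mean of the gradient at the proposal. Evaluating the gradient at the measured state would generally leave a bias that does not vanish with $T$. The saturation in [S5] is applied to the loss and not to $\hat g_t$. Its error is therefore quadratic in $X_t$ and can be absorbed by strong convexity.

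\noindent\textbf{Implementation.}
The parameter $N$ trades bias against variance. Theorem~\ref{thm:upper} removes the need to tune it. The minimizer in [S5] exists and is unique, because $\cQ$ is a nonempty, closed, bounded, convex subset of $L^2$ on which the objective is continuous and strongly convex. This program is infinite-dimensional, and we give no bound on its computational cost.

\section{Theoretical Results}\label{sec:results}

We first establish safety, then the upper bound, and finally the lower bounds. The proofs are collected in the appendix.

\begin{lem}\label{lem:safe}
Under Assumptions~\ref{ass:noise}--\ref{ass:cost}, Algorithm~\ref{alg} is safe for every admissible class. On every realization,
\[
\sum_{t=1}^T\lVert z_t-z_t(\hat\theta_t)\rVert\le C+C\sum_{t=1}^Tm_t,\qquad m_t:=\max_{\max\{1,t-J-1\}\le s\le t}\lVert X_t(\hat\theta_s)\rVert .
\]
\end{lem}

In particular, a misspecified noise law cannot cause a constraint violation as long as $v_t\in\cV$. The next lemma bounds the regret of the proposals and retains two nonnegative terms, $V_t:=\langle\norm{X_t}^2,q_t\rangle$ and $D_t:=\KL(q_{t+1}\|q_t)$.

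\begin{lem}\label{lem:learn}
Under Assumptions~\ref{ass:noise}--\ref{ass:cost}, for every admissible class and every sequence $\theta_t^*$ of path length at most $P$,
\[
\E\sum_{t=1}^T\Big(L_t(z_t(\hat\theta_t))-L_t(z_t(\theta_t^*))+\frac{\bar\alpha}2V_t+\frac{D_t}{2\gamma}\Big)\le CT\omega_N^2+\tilde C\big(N\omega_N^2+PN\omega_N\big)\log^3T .
\]
\end{lem}

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{ass:noise}--\ref{ass:cost} hold, and fix an admissible class of size $(p,R)$. There is a safe algorithm that satisfies, simultaneously for all $P\ge0$ and all sequences $\theta_t^*$ of path length at most $P$,
\begin{equation}\label{eq:upper}
\regret\le C\min_{N\in\N_{[1,T]}}\Big(T\omega_N^2+\Lambda_T\big(N\omega_N^2+PN\omega_N\big)\Big)\le2C\Lambda_T\,\Phi_\cD(T,P).
\end{equation}
Here $\Lambda_T=(pR\log T)^{c_*}$ for an absolute constant $c_*$.
\end{thm}

\textit{Sketch of proof:} The quantity $m_t$ is a difference of means under two nearby densities, and it can be bounded in terms of $V_t$ and the recent divergences $D_s$. The cost of the governor in Lemma~\ref{lem:safe} is therefore covered by the two extra terms in Lemma~\ref{lem:learn}. This proves the bound for fixed $N$. Copies of Algorithm~\ref{alg} with $N=1,2,4,\dots$ themselves generate an admissible class, and one more instance of the algorithm competes with the best of them.\hfill$\blacksquare$

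\begin{rem}
With $n_c=O(\log T)$, the class \eqref{eq:dac} covers all safe linear controllers $u_t=K'\tilde x_t$ with uniformly bounded gains and a uniform exponential stability bound, which is the type of benchmark used in \cite{Li2021,Jiang2025}. Such a controller has $M^{[i]}=(K'-K)(A+BK')^i$. Truncation changes its trajectory by at most $\epsilon_0/T$, and scaling the parameters by $1-1/T$ restores safety, at total cost $O(1)$. Theorem~\ref{thm:upper} also covers the physical trajectory driven by the inputs $K\tilde x_t+c_t(\theta_t^*)$, provided it stays in $\cZ$. By stability of $A_K$, its total distance from $z_t(\theta_t^*)$ is at most $\tilde CP$.
\end{rem}

For the converse we need the following conditions.

\begin{ass}\label{ass:lower}
The matrix $A$ is Schur stable, $B\ne0$, and $K=0$. The cost class satisfies $l>\alpha$ and $G\ge2lr_\cZ$. There is $\rho_0>0$, independent of $T$, such that $\theta=(\eta,0)\in\Theta$ and $c_t(\theta)=\eta$ for all $\eta\in\rho_0\ball_m$.
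\end{ass}

The class \eqref{eq:dac} meets the last condition by Assumption~\ref{ass:system}. The condition $l>\alpha$ excludes the case in which all costs are quadratic with Hessian $\alpha I$.

\begin{thm}\label{thm:lower}
Let Assumptions~\ref{ass:noise}--\ref{ass:lower} hold. Let $\cS$ be compact and convex with $0\in\operatorname{int}\cS$ and $\cS\oplus(-A\cS)\subseteq\cW$. In each of the following cases there is $c>0$ such that the claim holds for all sufficiently large $T$ and all $P\in[0,T]$.
\begin{itemize}
\item[(i)] If $\operatorname{rank}B=n$, then $\minimax(T,P)\ge c\,\Phi_\cS(T,P)/\log^2T$.
\item[(ii)] If $k\ge1$ and $|\hat\nu(\tau)|\le C\norm\tau^{-k}$ on some nonempty open cone, then
\begin{equation}\label{eq:phik}
\minimax(T,P)\ge c\,\phi_k(T,P),\qquad\phi_k(T,P):=T^{1-\frac1k}+T^{\frac{2k-1}{2k+1}}P^{\frac2{2k+1}} .
\end{equation}
\item[(iii)] If $0\in\operatorname{int}\cV$, there are two symmetric laws on $\cV$ with the following property. Every algorithm that is not told which of them generates the noise has worst-case regret at least $cT$, at path length $0$, under one of them.
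\end{itemize}
\end{thm}

A small ball always qualifies as $\cS$. The hard instances use a single time-invariant cost, which may depend on $T$ and $P$ and may be disclosed in advance. The obstruction therefore lies in the sensor and not in the variation of the costs. As the bounds apply to all algorithms, no choice of observer avoids them.

\section{Case Study: Sensor Models}\label{sec:case}

We now evaluate the bounds. The vehicle simulation in \cite{NDM} adds an independent uniform error to each sensor. This is a special case of
\begin{equation}\label{eq:box}
v_t=\sum_{j=1}^kU_{t,j}b_j,\qquad U_{t,j}\text{ independent and uniform on }[-1,1],\quad b_j\in\R^n\setminus\{0\}.
\end{equation}

\begin{cor}\label{cor}
Let Assumptions~\ref{ass:noise}--\ref{ass:cost} hold, let $p$ and $R$ be at most polylogarithmic in $T$, and let $P\in[0,T]$. The following statements hold as $T\to\infty$.
\begin{itemize}
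\item[(i)] For every $\nu$ and $\epsilon>0$, we have $\minimax(T,P)\le o(T)$ uniformly in $P\le T^{1-\epsilon}$.
\item[(ii)] Under Assumption~\ref{ass:lower} with $A=0$ and $\operatorname{rank}B=n$, and for every $\nu$, the minimax regret equals $\Phi_\cW(T,P)$ up to polylogarithmic factors.
\item[(iii)] For the noise \eqref{eq:box}, $\minimax(T,P)\le\tilde O(\phi_k(T,P))$. Under Assumption~\ref{ass:lower}, also $\minimax(T,P)\ge c\,\phi_k(T,P)$.
\item[(iv)] If $\nu$ has a density in $C^\infty(\R^n)$ and Assumption~\ref{ass:lower} holds, then $\minimax(T,0)\ge T^{1-\epsilon}$ for every $\epsilon>0$ and all sufficiently large $T$.
\end{itemize}
\end{cor}

Under Assumption~\ref{ass:lower}, one uniformly perturbed sensor thus permits polylogarithmic static regret. Two such sensors force $T^{1/2}$, and three force $T^{2/3}$. The sizes of the vectors $b_j$ affect only the constants.

The exponent has a simple explanation. A smooth cost may contain a ripple of wavelength $h$ and amplitude $h^2$. If the distribution of the disturbed state has a ripple of the same wavelength, its sign shifts the optimal input by order $h$, and a wrong guess costs order $h^2$ per step. Each uniform error attenuates the observed ripple by a factor of order $h$. Detecting the sign therefore takes about $h^{-2k}$ measurements. Choosing $h^{-2k}=T$ gives regret $Th^2=T^{1-1/k}$.

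\section{Conclusion}\label{sec:conclusion}

For i.i.d.\ measurement noise with a known, compactly supported law, we have bounded the dynamic regret of safe online control with smooth, strongly convex true-state costs by a deconvolution modulus. Under Assumption~\ref{ass:lower}, the bound is tight up to logarithmic factors for every law when $A=0$ and $B$ has rank $n$, and for every plant covered by that assumption when the errors are sums of uniform variables.

Several questions remain open. For general laws and $A\ne0$, our upper and lower bounds use the modulus on different sets, and we have no lower bound for unstable plants. It would also be useful to attain these rates at the low computational cost of \cite{NDM}, and to quantify how much calibration data can replace exact knowledge of $\nu$.

\appendices

\section{Proof of Lemma~\ref{lem:modulus}}\label{app:modulus}

(i) The upper bound and the monotonicity of $\omega_N(\cS)$ are immediate. Take two points of $\cS$ at distance $d_\cS$. Let $\mu$ give them masses $(1\pm s)/2$, and let $\mu'$ swap these masses. Then $\Was(\mu,\mu')=sd_\cS$ and $\Hel^2(\mu*\nu,\mu'*\nu)\le2-2\sqrt{1-s^2}\le2s^2$. The choice $s=1/\sqrt{2N}$ gives the lower bound.

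Next, all $\mu,\mu'\in\cP(\cS)$ satisfy
\begin{equation}\label{eq:concave}
\Was(\mu,\mu')\le\omega_N(\cS)\max\big\{1,\,N\Hel^2(\mu*\nu,\mu'*\nu)\big\}.
\end{equation}
Indeed, let $1/s$ be this maximum. By convexity of $\Hel^2$, the pair $(\mu,(1-s)\mu+s\mu')$ is feasible in Definition~\ref{def:modulus}, and its Wasserstein distance is $s\Was(\mu,\mu')$. Inequality \eqref{eq:concave} implies that $N\omega_N(\cS)$ is nondecreasing.

If $\omega_N(\cS)$ did not tend to $0$, compactness of $(\cP(\cS),\Was)$ would give $\mu\ne\mu'$ with $\mu*\nu=\mu'*\nu$. Since $\hat\nu\ne0$ near the origin, $\hat\mu=\hat\mu'$ there. Both functions are real analytic, so $\mu=\mu'$, a contradiction.

(ii) We follow the duality argument of \cite{JN2009,PW2019}. For continuous $f:\cD\oplus\cV\to\R$ and $\mu,\mu'\in\cP(\cD)$, let
\[
F(f;\mu,\mu'):=\int\varphi\dd(\mu-\mu')+N\omega_N\Big(\int e^{-f}\dd(\mu*\nu)+\int e^{f}\dd(\mu'*\nu)-2\Big).
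\]
The infimum over $f$ of the bracket is $-\Hel^2(\mu*\nu,\mu'*\nu)$. To approach it, truncate one half of the log-likelihood ratio, and approximate the result in $L^1((\mu+\mu')*\nu)$ by uniformly bounded continuous functions. By \eqref{eq:concave}, $\inf_fF\le\omega_N$ for every pair.

The function $F$ is convex in $f$, and it is affine and continuous on the weakly compact convex set $\cP(\cD)^2$. Under these conditions the infimum and the maximum may be exchanged \cite{KyFan1953}. Hence some $f$ satisfies $F\le2\omega_N$ for all pairs. Evaluating at pairs of point masses, we find $f_0\in\R$ such that, for all $\xi\in\cD$,
\[
\varphi(\xi)-f_0+N\omega_N\E\big(e^{-f(\xi+v)}-1\big)\le\omega_N,\qquad f_0-\varphi(\xi)+N\omega_N\E\big(e^{f(\xi+v)}-1\big)\le\omega_N .
\]
Set $\psi:=f_0+N\omega_Nf$. The bias bound follows from $e^s-1\ge s$. Adding the two inequalities and using $e^s+e^{-s}-2\ge s^2$ gives $\E f(\xi+v)^2\le2/N$, which yields the variance bound.\hfill$\blacksquare$

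\section{Proof of Lemma~\ref{lem:safe}}\label{app:safe}

If $\delta_{t-1}=1$, then $\Delta_t=0$ and the proposal is accepted. Hence $\delta_t\in\{(1+\kappa)^{-j}:j\in\N_{[0,J]}\}$, the first proposal is accepted, and at most $J$ consecutive proposals are rejected. Moreover, $\vartheta_t\in\Theta$ and $|\delta_t-\delta_{t-1}|\le\kappa\delta_{t-1}$.

Let $e_1=0$ and $e_{t+1}=A_Ke_t+(1-\delta_t)Bc_t(\vartheta_t)$, so that $z_t=z_t(0)+(e_t,Ke_t+(1-\delta_t)c_t(\vartheta_t))$. The mismatch $\tilde e_t:=e_t-(1-\delta_t)e_t(\vartheta_t)$ satisfies $\tilde e_1=0$ and, by \eqref{eq:counterfactual},
\[
\tilde e_t=A_K\tilde e_{t-1}+(1-\delta_{t-1})e_t(\vartheta_{t-1}-\vartheta_t)+(\delta_t-\delta_{t-1})e_t(\vartheta_t),\qquad t\ge2 .
\]
By [S2], the second term has $\norm\cdot_*$-norm at most $\kappa\delta_{t-1}$. Also $\norm{e_t(\vartheta_t)}_*\le\bar e$, because $z_t(\vartheta_t)$ and $z_t(0)$ lie in $\cZ$. Thus $\norm{\tilde e_{t-1}}_*\le\delta_{t-1}$ implies
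\[
\norm{\tilde e_t}_*\le(\lambda+\kappa+\kappa\bar e)\delta_{t-1}=(1-\kappa)\delta_{t-1}\le\delta_t .
\]
By induction this holds for all $t$. Consequently,
\[
z_t=(1-\delta_t)z_t(\vartheta_t)+\delta_t\big(z_t(0)+(\tilde e_t,K\tilde e_t)/\delta_t\big)
\]
is a convex combination of two points of $\cZ$, by Assumption~\ref{ass:system}. This proves safety, and also $\norm{z_t-z_t(\vartheta_t)}\le d_\cZ\delta_t$.

In both cases of [S2], we have $\delta_t\le\delta_{t-1}/(1+\kappa)+\delta_{\min}+2\Delta_t$. For a rejection, this uses $1+\kappa-(1+\kappa)^{-1}\le2\kappa$ and $\kappa\delta_{t-1}<\Delta_t$. Summation gives $\sum_t\delta_t\le C+C\sum_t\Delta_t$. For $t\ge2$, both $\vartheta_{t-1}$ and $\vartheta_t$ are proposals made at times in $\N_{[t-J-1,t]}$. Therefore $\Delta_t\le Cm_t$ and, by \eqref{eq:features}, $\lVert z_t(\vartheta_t)-z_t(\hat\theta_t)\rVert\le Cm_t$. Both quantities vanish for $t=1$, and the claim follows.\hfill$\blacksquare$

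\section{Proofs of Lemma~\ref{lem:learn} and Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:learn}}

\noindent\underline{\textit{Part I: Moments.}} The objects $q_t,\hat\theta_t,X_t,\varphi_t,\psi_t$ are predictable, and $\norm{X_t}\le\tilde C$ on $(R+1)\ball_p$. Since $z_t(\hat\theta_t)\in\cZ$, definition \eqref{eq:phi} gives
\[
g_t:=\varphi_t(\xi_t)=\E_t\big[\Gamma(\bar w_t)^\top\nabla L_t(z_t(\hat\theta_t))\big].
\]
Let $X_t^*:=X_t(\theta_t^*)$. Strong convexity, \eqref{eq:features}, and \eqref{eq:coercive} imply
\begin{equation}\label{eq:sc}
\E_t\big[L_t(z_t(\hat\theta_t))-L_t(z_t(\theta_t^*))\big]\le-g_t^\top X_t^*-4\bar\alpha\norm{X_t^*}^2 .
\end{equation}
Put $\sigma^2:=N\omega_N^2\ge d_\cD^2/2$ and $\bar g_t:=\E_t\hat g_t$. By Lemma~\ref{lem:modulus},
\begin{equation}\label{eq:moments}
\norm{\bar g_t-g_t}\le C\omega_N,\qquad\norm{\bar g_t}\le C,\qquad\E_t\norm{\hat g_t}^2\le C\sigma^2 .
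\end{equation}
We have $|\operatorname{sat}(s)-s|\le s^2$, $|\operatorname{sat}(s)|\le|s|$, and $\gamma\sigma^2\le1/\tilde C_\gamma$. For $\tilde C_\gamma$ large enough, it follows that $|\ell_t|\le2$ and, pointwise in $\theta$,
\begin{equation}\label{eq:lossmoments}
\big|\E_t\ell_t-\gamma\bar g_t^\top X_t-\gamma\bar\alpha\norm{X_t}^2\big|+8\E_t\ell_t^2\le\tilde C\gamma^2\sigma^2\norm{X_t}^2\le\frac{\gamma\bar\alpha}2\norm{X_t}^2 .
\end{equation}

\noindent\underline{\textit{Part II: A pathwise inequality.}} Let $q_t^*$ be the mixture of the uniform distribution on $\{\theta_t^*\}\oplus r\ball_p$, with weight $1-1/T$, and of $q_1$, with weight $1/T$. Its mean is $(1-1/T)\theta_t^*\in\Theta$, so $q_t^*\in\cQ$. The first-order optimality condition in [S5] gives
\[
\ip{\ell_t}{q_{t+1}-q_t^*}\le\KL(q_t^*\|q_t)-\KL(q_t^*\|q_{t+1})-D_t .
\]
By Jensen's inequality and $e^s\le1+s+4s^2$ for $|s|\le4$,
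\[
-2\ip{\ell_t}{q_{t+1}}-D_t\le\log\langle e^{-2\ell_t},q_t\rangle\le-2\ip{\ell_t}{q_t}+16\langle\ell_t^2,q_t\rangle .
\]
Adding one half of this inequality to the previous one yields
\begin{equation}\label{eq:md}
\langle\ell_t-8\ell_t^2,q_t\rangle+\tfrac12D_t\le\ip{\ell_t}{q_t^*}+\KL(q_t^*\|q_t)-\KL(q_t^*\|q_{t+1}).
\end{equation}
All $q_t^*$ have the same entropy, and $|\log q|\le\tilde C\log T$ on $\cQ$. Two balls of radius $r$ whose centers are at distance $s\le r$ share a ball of radius $r-s$. Hence $\lVert q_t^*-q_{t-1}^*\rVert_1\le2p\lVert\theta_t^*-\theta_{t-1}^*\rVert/r$, and
\begin{equation}\label{eq:telescope}
\sum_{t=1}^T\big(\KL(q_t^*\|q_t)-\KL(q_t^*\|q_{t+1})\big)\le\KL(q_1^*\|q_1)+\sum_{t=2}^T\ip{\log q_t}{q_{t-1}^*-q_t^*}\le\tilde C\Big(1+\frac P{\omega_N}\Big)\log T .
\end{equation}

\noindent\underline{\textit{Part III: Expectations.}} Since $\ip{X_t}{q_t}=0$, inequality \eqref{eq:lossmoments} gives $\E_t\langle\ell_t-8\ell_t^2,q_t\rangle\ge\gamma\bar\alpha V_t/2$. For the comparator, $\norm{\Psi_t}r\le C\omega_N$ implies
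\[
\norm{\ip{X_t}{q_t^*}-X_t^*}\le\tilde C/T,\qquad\langle\norm{X_t}^2,q_t^*\rangle\le\norm{X_t^*}^2+C\omega_N^2+\tilde C/T .
\]
By \eqref{eq:moments}, $\bar g_t^\top X_t^*\le g_t^\top X_t^*+2\bar\alpha\norm{X_t^*}^2+C\omega_N^2$. Together with \eqref{eq:lossmoments}, these bounds give
\[
\E_t\ip{\ell_t}{q_t^*}\le\gamma\big(g_t^\top X_t^*+4\bar\alpha\norm{X_t^*}^2+C\omega_N^2+\tilde C/T\big).
\]
Take expectations in \eqref{eq:md}, sum over $t$, insert \eqref{eq:sc} and \eqref{eq:telescope}, and divide by $\gamma$. The left-hand side of the lemma is then at most $CT\omega_N^2+\tilde C+\tilde C\gamma^{-1}(1+P/\omega_N)\log T$. The definition of $\gamma$ and the bound $N\omega_N^2\ge c$ complete the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}

\noindent\underline{\textit{Part I: Fixed $N$.}} As $X_t$ is affine, $X_t(\hat\theta_s)=\ip{X_t}{q_s-q_t}$. Write
\[
q_s-q_t=(\sqrt{q_s}-\sqrt{q_t})^2+2\sqrt{q_t}\,(\sqrt{q_s}-\sqrt{q_t}).
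\]
The Cauchy--Schwarz inequality then gives, for every $\epsilon\in(0,1]$,
\[
\lVert X_t(\hat\theta_s)\rVert\le\tilde C\,\Hel^2(q_s,q_t)+2\sqrt{V_t}\,\Hel(q_s,q_t)\le\epsilon V_t+\frac{\tilde C}\epsilon\Hel^2(q_s,q_t).
\]
For $t-J-1\le s\le t$, the triangle inequality yields $\Hel^2(q_s,q_t)\le(J+1)\sum_{j=s}^{t-1}D_j$. Hence $\sum_tm_t\le\epsilon\sum_tV_t+\tilde C\epsilon^{-1}(J+1)^2\sum_tD_t$. We use Lemma~\ref{lem:safe} and the Lipschitz continuity of $L_t$, and take $\epsilon$ to be a small constant. This gives
\[
\sum_{t=1}^T\big(L_t(z_t)-L_t(z_t(\hat\theta_t))\big)\le C+\frac{\bar\alpha}2\sum_{t=1}^TV_t+\tilde C\log^2T\sum_{t=1}^TD_t .
\]
The constants here do not depend on $\gamma$. We fix $\tilde C_\gamma$ so large that, in addition to the requirements for \eqref{eq:lossmoments}, the coefficient of $\sum_tD_t$ is at most $1/(2\gamma)$. Lemma~\ref{lem:learn} now shows that Algorithm~\ref{alg} satisfies
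\begin{equation}\label{eq:fixedN}
\regret\le CT\omega_N^2+\tilde C\big(N\omega_N^2+PN\omega_N\big)\log^3T .
\end{equation}

\noindent\underline{\textit{Part II: Adaptation.}} Simulate one copy of Algorithm~\ref{alg} for each $N=2^j\le T$. This is possible because a copy needs only the residuals and the costs, which do not depend on the applied inputs. Let $p'\le1+\log_2T$ be the number of copies. The variables $\vartheta_t$ and $\delta_t$ of each copy are functions of $(\bar w_s,L_s)_{s<t}$. Copy $j$ therefore has the form $u_t=K\tilde x_t+a_t^j+M_t^j\bar w_t$, where $a_t^j$ and $M_t^j$ depend only on these past data and have norm at most $R^2$.

Let $\Theta':=\{\theta'\in\R^{p'}:\theta'\ge0,\ \sum_j\theta_j'\le1\}$ and $c_t'(\theta'):=\sum_j\theta_j'(a_t^j+M_t^j\bar w_t)$. The resulting trajectories are convex combinations of $z_t(0)$ and the trajectories of the copies, so they are safe. This defines an admissible class of size $(p',R^2\sqrt{p'})$.

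We control the plant by Algorithm~\ref{alg} for this new class, with $N$ chosen to minimize $T\omega_N^2+\Lambda_TN\omega_N^2$. It is safe by Lemma~\ref{lem:safe}. If $c_*$ is large enough, \eqref{eq:fixedN} with $P=0$ shows that its expected cost exceeds that of each copy by at most $C$ times this minimum. For any $N\in\N_{[1,T]}$, take $j$ with $2^j\le N<2^{j+1}$. Lemma~\ref{lem:modulus}(i) gives $\omega_{2^j}\le2\omega_N$. Adding \eqref{eq:fixedN} for copy $j$ proves the first inequality in \eqref{eq:upper}. The second follows from $N\le T$ and $\Lambda_T\ge1$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix, constants may also depend on $\cS$ and on the data in part (ii). Let $G_A:=(I-A)^{-1}B$, and fix $c_1>0$. An \emph{$(N,\rho)$-hard instance} consists of $\mu_\pm\in\cP(\cS)$ and $f\in C^2(\R^n)$ such that
\begin{gather*}
\Hel^2(\mu_+*\nu,\mu_-*\nu)\le1/N,\qquad\alpha I\preceq\nabla^2f\preceq lI,\qquad\nabla f(0)=0,\\
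g:=\int\nabla f\dd(\mu_+-\mu_-)\quad\text{satisfies}\quad\norm g=\rho,\quad\lVert G_A^\top g\rVert\ge c_1\rho .
\end{gather*}
Moving both measures toward $\bar\mu:=(\mu_++\mu_-)/2$ scales $g$ and does not increase $\Hel^2$. An $(N,\rho)$-hard instance therefore yields one for every smaller positive $\rho$.

\begin{lem}\label{lem:hard}
There are constants $N_0,\rho_1,c,C>0$ with the following property. Suppose that an $(N,\rho)$-hard instance exists with $N_0\le N\le T$ and $0<\rho\le\rho_1$. Then every algorithm has $\regret\ge cT\rho^2$ for a fixed admissible cost, some disturbance sequence, and some sequence $\theta_t^*$ of path length at most $C(\lceil T/N\rceil-1)\rho$.
\end{lem}

\begin{IEEEproof}
\underline{\textit{Part I: Two optimal steady states.}} Let $b:=\int\nabla f\dd\bar\mu$, and use at all times the cost
\[
L(x,u):=f(x)-b^\top x+\tfrac\alpha2\norm u^2 .
\]
It is admissible, because $\norm b\le lr_\cS\le lr_\cZ$ and $G\ge2lr_\cZ$. Define $\bar L_\pm(e,u):=\int L(\chi+e,u)\,\mu_\pm(\mathrm d\chi)$, so that $\nabla\bar L_\pm(0)=(\pm g/2,0)$. The functions $\eta\mapsto\bar L_\pm(G_A\eta,\eta)$ are $\alpha$-strongly convex. Their gradients are Lipschitz with constant $l':=l(1+\norm{G_A}^2)$ and equal $\pm g_0$ at the origin, where $g_0:=G_A^\top g/2$.

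Let $\eta_\pm$ be their minimizers, and $\zeta_\pm:=(G_A\eta_\pm,\eta_\pm)$. Strong convexity gives $\norm{\eta_\pm}\le C\rho$, and we choose $\rho_1$ so that this is at most $\rho_0$. Cocoercivity of the gradient gives $\mp g_0^\top\eta_\pm\ge\norm{g_0}^2/l'$. Adding these two inequalities, we obtain
\begin{equation}\label{eq:separation}
\norm{\zeta_+-\zeta_-}\ge\norm{\eta_+-\eta_-}\ge2\norm{g_0}/l'\ge c\rho .
\end{equation}
Furthermore, $\lVert\nabla\bar L_\pm(\zeta_\pm)\rVert\le C\rho$. Put $y_\pm:=(I-A)^{-\top}\nabla_e\bar L_\pm(\zeta_\pm)$, so that $\norm{y_\pm}\le C\rho$. Optimality of $\eta_\pm$ means $\nabla_u\bar L_\pm(\zeta_\pm)=-B^\top y_\pm$. Strong convexity now yields, for all $(e,u)$,
\begin{equation}\label{eq:dissipation}
\bar L_\pm(e,u)-\bar L_\pm(\zeta_\pm)\ge y_\pm^\top(e-Ae-Bu)+\tfrac\alpha2\norm{(e,u)-\zeta_\pm}^2 .
\end{equation}

\noindent\underline{\textit{Part II: Random disturbances.}} Split $\N_{[1,T]}$ into $\lceil T/N\rceil$ consecutive blocks of length at most $N$. Give each block an independent fair sign, and let $s_t$ be the sign at time $t$. Given the signs, draw $\chi_t\sim\mu_{s_t}$ independently, and set $\chi_0:=0$ and $w_{t-1}:=\chi_t-A\chi_{t-1}\in\cW$. Then $x_t=\chi_t+e_t$, where $e_1=0$ and $e_{t+1}=Ae_t+Bu_t$.

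The pair $(e_t,u_t)$ is a function of the algorithm's random seed and of $(\chi_i+v_i)_{i\le t}$, and $e_t$ uses only the indices $i<t$. Given the signs, $e_t$ is thus independent of $\chi_t$. Since $L$ is a sum of a function of $x$ and a function of $u$, we get $\E L(z_t)=\E\bar L_{s_t}(e_t,u_t)$.

Let $\Xi_t:=(e_t,u_t)-\zeta_{s_t}$. On a block $\N_{[t_1,t_2]}$ with sign $s$, the linear terms in \eqref{eq:dissipation} sum to
\[
y_s^\top(e_{t_1}-e_{t_2+1})=y_s^\top\big([I\ \ 0]\,\Xi_{t_1}-[A\ \ B]\,\Xi_{t_2}\big)\ge-\tfrac\alpha8\big(\norm{\Xi_{t_1}}^2+\norm{\Xi_{t_2}}^2\big)-C\rho^2 .
\]
Consequently,
\begin{equation}\label{eq:algcost}
\E\sum_{t=1}^T\big(L(z_t)-\bar L_{s_t}(\zeta_{s_t})\big)\ge\frac\alpha4\sum_{t=1}^T\E\norm{\Xi_t}^2-C\lceil T/N\rceil\rho^2 .
\end{equation}

\noindent\underline{\textit{Part III: Testing.}} Let $\mathbb P_\pm$ be the laws of the seed and of $(\chi_i+v_i)_{i\le t}$ given $s_t=\pm$. They differ only in at most $N$ independent factors. Hence $\int\sqrt{\mathrm d\mathbb P_+\mathrm d\mathbb P_-}\ge(1-\frac1{2N})^N\ge\frac12$. Le Cam's inequality \cite[Ch.~2]{Tsybakov2009} gives
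\[
\int\min\{\mathrm d\mathbb P_+,\mathrm d\mathbb P_-\}\ge\frac12\Big(\int\sqrt{\mathrm d\mathbb P_+\mathrm d\mathbb P_-}\Big)^2\ge\frac18 .
\]
It follows that $\E\norm{\Xi_t}^2\ge\norm{\zeta_+-\zeta_-}^2/32\ge c\rho^2$, by \eqref{eq:separation}.

Take $\theta_t^*:=(\eta_{s_t},0)$, which has the stated path length. Then $z_t(\theta_t^*)=(\chi_t+(I-A^{t-1})G_A\eta_{s_t},\eta_{s_t})$. Given the signs, its expected cost is at most $\bar L_{s_t}(\zeta_{s_t})+C\rho^2\lVert A^{t-1}\rVert$. Together with \eqref{eq:algcost}, the regret averaged over the signs and disturbances is at least $cT\rho^2-C(T/N)\rho^2$. This is at least $cT\rho^2/2$ if $N_0$ is large. Some realization of the signs and disturbances attains the average.
\end{IEEEproof}

We next construct hard instances. If $\lVert\nabla^2F\rVert\le1$ and $\nabla F(0)=0$, then both functions
\begin{equation}\label{eq:fF}
f(x)=\tfrac{l+\alpha}4\norm x^2\pm\tfrac{l-\alpha}2F(x)
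\end{equation}
satisfy the requirements on $\nabla^2f$ and $\nabla f(0)$. For a $1$-Lipschitz $\varphi:\R^n\to\R$, let $\varphi^s$ be its convolution with the centered Gaussian law of covariance $s^2I$. We use the standard facts that $|\varphi^s-\varphi|\le s\sqrt n$, that $\partial_s\varphi^s=s\sum_i\partial_i^2\varphi^s$, and that the derivatives of $\varphi^s$ of order $j\ge1$ are bounded by $C_js^{1-j}$.

\smallskip
\noindent\underline{\textit{Instances for (i).}} Since $G_A^\top$ is injective, the condition involving $c_1$ is automatic for small $c_1$. Choose $\mu_\pm$ feasible for $\omega_N(\cS)$ and a $1$-Lipschitz $\varphi$ with $\varphi(0)=0$ such that $\int\varphi\dd\mu\ge\omega_N(\cS)/2$, where $\mu:=\mu_+-\mu_-$. With $h:=\min\{1,\omega_N(\cS)/(8\sqrt n)\}$, we have $\int\varphi^h\dd\mu\ge\omega_N(\cS)/4$. On $\cS$,
\[
\varphi^h=\partial_1F_0+\sum_{i=1}^n\partial_iF_i,\qquad F_i:=-\int_h^1s\,\partial_i\varphi^s\dd s\quad(i\ge1),
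\]
where $F_0$ is $\int_0^{x_1}\varphi^1(s,x_2,\dots,x_n)\dd s$ multiplied by a fixed smooth cutoff that equals $1$ near $\cS$. By Lemma~\ref{lem:modulus}(i), the Hessians of all these functions are bounded by $C(1+\log(1/h))\le C\log(2N)$. One of them satisfies $\lVert\int\nabla F_i\dd\mu\rVert\ge\omega_N(\cS)/(4n+4)$.

Divide this function by its Hessian bound and subtract its linear part at $0$, which does not change the integral of its gradient against $\mu$. Call the result $F$. One of the two signs in \eqref{eq:fF} gives $\norm g\ge\frac{l-\alpha}2\lVert\int\nabla F\dd\mu\rVert$. Hence $(N,c\,\omega_N(\cS)/\log T)$-hard instances exist for all $N\le T$.

\smallskip
\noindent\underline{\textit{Instances for (ii).}} Since $G_A\ne0$, the cone contains a unit vector $a$ with $G_A^\top a\ne0$. Take $r_0>0$ with $r_0\ball_n\subseteq\cS$. Let $\pi_0$ be the uniform density on this ball, and $\pi_1$ an even $C^\infty$ probability density supported in $(r_0/2)\ball_n$. Define the densities of $\mu_\pm$ and the function $F$ by
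\[
\tfrac12\pi_0(x)+\tfrac12\pi_1(x)\big(1\pm\sin(a^\top x/h)\big),\qquad F(x):=-h^2\cos(a^\top x/h),
\]
and take the plus sign in \eqref{eq:fF}. The Fourier transforms of $\pi_1(x)$ and $x\pi_1(x)$ decay faster than any power, so $g=\frac{l-\alpha}4ha+O(h^2)$. For small $h$, this gives $\norm g\ge ch$ and $\lVert G_A^\top g\rVert\ge c_1\norm g$ with $c_1:=\lVert G_A^\top a\rVert/2$.

The difference of the densities of $\mu_\pm*\nu$ is supported in $(r_0/2)\ball_n\oplus\operatorname{supp}\nu$. On this set, both densities are at least $c\inf_{v\in\operatorname{supp}\nu}\nu(\{v\}\oplus(r_0/2)\ball_n)$, which is positive by compactness. Plancherel's theorem therefore gives
\[
\Hel^2(\mu_+*\nu,\mu_-*\nu)\le C\int|\hat\pi_1(\tau-a/h)|^2\,|\hat\nu(\tau)|^2\dd\tau\le Ch^{2k}.
\]
For the last step, $|\hat\nu|\le Ch^k$ on a ball of radius $c/h$ around $a/h$, and $\hat\pi_1$ decays rapidly outside it. Taking $h=cN^{-1/(2k)}$ with small $c$ shows that $(N,cN^{-1/(2k)})$-hard instances exist for all $N$.

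\smallskip
\noindent\underline{\textit{Conclusion of (i) and (ii).}} Set $(\varpi_N,\Lambda):=(\omega_N(\cS),\log T)$ in case (i), and $(\varpi_N,\Lambda):=(N^{-1/(2k)},1)$ in case (ii). In both cases $\varpi_N$ is nonincreasing and $N\varpi_N$ is nondecreasing. Let $\Phi:=\min_{N\in\N_{[1,T]}}(T\varpi_N^2+PN\varpi_N)$.

Let $N$ be the smallest integer in $\N_{[1,T]}$ with $T\varpi_N\le PN$, and let $N=T$ if there is none. If $N=1$, then $P\le T$ gives $\Phi\le CT\varpi_1^2$. If $N\ge2$, evaluation at $N-1$ gives $\Phi\le2T\varpi_{N-1}^2\le8T\varpi_N^2$.

Apply Lemma~\ref{lem:hard} with $N':=\max\{N,N_0\}$ and $\rho:=c'\varpi_{N'}/\Lambda$, where $c'$ is a small constant. The path length is $0$ if $N=T$, and otherwise it is at most $Cc'T\varpi_N/N\le P$. Since $\varpi_{N'}\ge\varpi_N/N_0$, we obtain $\minimax(T,P)\ge c\,\Phi/\Lambda^2$. This proves (i). Part (ii) follows from
\begin{equation}\label{eq:balance}
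c\,\phi_k(T,P)\le\min_{N\in\N_{[1,T]}}\big(TN^{-1/k}+PN^{1-1/(2k)}\big)\le C\phi_k(T,P),\qquad P\in[0,T].
\end{equation}
To verify \eqref{eq:balance}, note that the first summand is decreasing and at least $T^{1-1/k}$, the second is nondecreasing, and for $P>0$ they agree at $N=(T/P)^{2k/(2k+1)}\ge1$.

\smallskip
\noindent\underline{\textit{Proof of (iii).}} Take a unit vector $a$ with $G_A^\top a\ne0$ and a small fixed $h>0$. Let $\mu_+=\nu_-$ be the point mass at $0$, and let $\mu_-=\nu_+$ be uniform on $\{ha,-ha\}$. Then $\mu_+*\nu_+=\mu_-*\nu_-$. With $F(x):=\sin(a^\top x)-a^\top x$ and the plus sign in \eqref{eq:fF}, we get $g=\frac{l-\alpha}2(1-\cos h)a$. Repeat the proof of Lemma~\ref{lem:hard} with a single block, drawing the noise from $\nu_s$ when the sign is $s$. The noise law enters that proof only through $\mathbb P_\pm$, which now coincide. Hence the regret is at least $cT\norm g^2$, and $g\ne0$ does not depend on $T$.\hfill$\blacksquare$

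\section{Proof of Corollary~\ref{cor}}\label{app:cor}

(i) For fixed $N$, the first inequality in \eqref{eq:upper} gives $\limsup_T\minimax(T,T^{1-\epsilon})/T\le C\omega_N^2$. Let $N\to\infty$ and use Lemma~\ref{lem:modulus}(i).

(ii) If $A=0$, then $\cD=\cW$, and $\cS=\cW$ is allowed in Theorem~\ref{thm:lower}(i).

(iii) The law \eqref{eq:box} does not depend on the signs of the $b_j$, so we may assume that $a^\top b_j>0$ for some unit vector $a$ and all $j$. Since $\hat\nu(\tau)=\prod_j\sin(b_j^\top\tau)/(b_j^\top\tau)$, Theorem~\ref{thm:lower}(ii) applies on a cone around $a$. This gives the lower bound.

For the upper bound, by Theorem~\ref{thm:upper} and \eqref{eq:balance}, it suffices to prove $\omega_N\le CN^{-1/(2k)}$. Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$, and let $h\in(0,1]$. Let $f$ be $\varphi^h$ multiplied by a fixed smooth, compactly supported cutoff that equals $1$ on $\cD$. Define the commuting operators
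\[
(S_jf)(x):=f(x-b_j),\qquad\mathcal A_j:=2\sum_{i=0}^{M-1}S_j^{2i+1}\,b_j^\top\nabla .
\]
For $U$ uniform on $[-1,1]$, we have $\E\,b_j^\top\nabla f(x+Ub_j)=\frac12(f(x+b_j)-f(x-b_j))$. The sums telescope, so $\psi:=\mathcal A_1\cdots\mathcal A_kf$ satisfies
\[
\E\psi(\xi+v)=\Big(\prod_{j=1}^k(I-S_j^{2M})f\Big)(\xi).
\]
Every nontrivial shift in this product decreases $a^\top\xi$ by at least $2M\min_ja^\top b_j$. For a large constant $M$, the right-hand side therefore equals $f(\xi)=\varphi^h(\xi)$ on $\cD$. Moreover, $\sup|\psi|\le Ch^{1-k}$. For any pair feasible in the definition of $\omega_N$, we conclude that
\[
\int\varphi\dd(\mu-\mu')\le2h\sqrt n+Ch^{1-k}\norm{\mu*\nu-\mu'*\nu}_1\le Ch+Ch^{1-k}N^{-1/2}.
\]
The choice $h=N^{-1/(2k)}$ proves the claim.

(iv) A smooth, compactly supported density satisfies the hypothesis of Theorem~\ref{thm:lower}(ii) for every $k\ge1$. Take $k>1/\epsilon$.\hfill$\blacksquare$

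\end{document}
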